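# On Learning Invariant Representations with a Limited Receptive Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard lower bounds on the error of domain-invariant representations depend on label shift and ignore the architecture of the encoder. We show that for convolutional encoders they can miss almost all of the error. We study pixelwise classification of $n\times n$ Gaussian images with inverse-square power spectra. The two domains have the same labeling function and the same class proportions. They differ only in how power is spread over orientations, with Bhattacharyya coefficient $\rho<1$. If the receptive field has radius $n^a$ and features are aligned on crops of side $n^c$, the least joint error tends to

$$\tfrac1\pi\arccos\big(c\rho+(1-c)\big)\quad\text{for }c<a,\qquad \tfrac1\pi\arccos\big(a\rho-(1-a)\big)\quad\text{for }c>a.$$

The error therefore jumps once the discriminator sees farther than the encoder, and the jump persists as $\rho\to1$. With receptive field $n^{o(1)}$ and any $c>0$, every invariant representation performs at chance. The lower bound allows arbitrary nonlinear, randomized and domain-specific encoders. For $c>a$ it holds whenever the Jensen–Shannon divergence stays bounded away from its maximum. A single deterministic encoder attains it.

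## 1 Introduction

Adversarial domain adaptation trains an encoder until a discriminator cannot tell source features from target features (Ganin et al., 2016). Zhao et al. (2019) identified two limits of this approach. First, an invariant representation can have zero source error and maximal target error. Second, if the label distributions differ, every invariant representation has positive joint error.

There is a gap between these results. The counterexample exhibits one bad encoder, but it also admits a perfect invariant encoder, namely the optimal classifier itself. The lower bound covers all encoders, but, as its authors observe, it is zero when the label distributions agree. With deterministic labels and unrestricted encoders this cannot be avoided, since the label can serve as the feature.

In practice, encoders are restricted. In semantic segmentation, each feature is computed from a window of the image, while the discriminator inspects many features together (Hoffman et al., 2016; Tsai et al., 2018). We therefore ask:

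> *When the class proportions agree and the domains are nearly the same, how much error does invariance force on a convolutional encoder?*

We answer this question exactly for a standard Gaussian model of images. The forced error can be that of random guessing, on domains where an unrestricted encoder achieves invariance almost for free.

The reason is as follows. Within one window, all coarser structure looks like a constant brightness offset. If the features respond to this offset, the feature map inherits the orientation statistics of the image at scales that the encoder cannot see and so cannot correct. A wider discriminator detects this, so invariant features must ignore the offset. But bright and dark regions have different class proportions. The tradeoff of Zhao et al. thus reappears between regions of a single image. To obtain the exact constant, we combine this argument with a sharp coupling inequality for the two label fields.

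## 2 Preliminary

**Notations.** Let $n$ be odd. Pixels lie in $\mathbb T=(\mathbb Z/n\mathbb Z)^2$, frequencies range over $\{k\in\mathbb Z^2:|k|_\infty<n/2\}$, and $B_r=\{-r,\dots,r\}^2$. Put $e_k(v)=e^{2\pi ik\cdot v/n}$ and $\tilde y(k)=n^{-2}\sum_v y_v\overline{e_k(v)}$. A *field with spectrum* $q$ is a centered Gaussian vector with $\mathbb E X_uX_v=\sum_kq(k)e_k(u-v)$. Its covariance matrix has eigenvalues $n^2q(k)$.

We write $\langle y\rangle_Q$ for the average of $y$ over a square $Q$, and $\|y\|_Q^2=\langle y^2\rangle_Q$. The Jensen–Shannon divergence $D_{\rm JS}\in[0,1]$ is in bits, $d_{\rm JS}=\sqrt{D_{\rm JS}}$, and $d_{\rm TV}$ is total variation. Limits are as $n\to\infty$, and constants $C$ do not depend on $n$.

### 2.1 Problem Setup

In each domain $D\in\{S,T\}$, a stationary image $X\in\mathbb R^{\mathbb T}$ has labels $Y_v=\operatorname{sgn}X_v$. A *convolutional encoder of radius* $r$ and a shared hypothesis $h$ compute

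$$Z_v=g_D\big((X_{v+u},U_{v+u})_{u\in B_r}\big),\qquad \hat Y_v=h(Z_v)\in\{\pm1\}.$$

Here $U$ is i.i.d. standard Gaussian noise, independent of $X$. The feature space and the measurable maps $g_S,g_T,h$ are arbitrary and may depend on $n$. In particular, depth and width are unrestricted.

The error is $\varepsilon_D=\Pr_D(\hat Y_0\ne Y_0)$. The discriminator sees the features on a square crop $Q_w$ of side $w$, so invariance is measured by

$$J_n=D_{\rm JS}\big(\mathrm{Law}_S(Z|_{Q_w})\,\big\|\,\mathrm{Law}_T(Z|_{Q_w})\big).$$

Throughout, $1\le r<n/2$ and $1\le w\le n$, with $r=n^{a+o(1)}$ and $w=n^{c+o(1)}$ for fixed distinct $a,c\in[0,1]$.

### 2.2 The Label-Shift Lower Bound

**Theorem 2.1** (Zhao et al., 2019, Theorem 4.3). For binary labels, let $\mathcal D_D^Y$ and $\mathcal D_D^Z$ be the label and feature distributions. If $d_{\rm JS}(\mathcal D_S^Y,\mathcal D_T^Y)\ge d_{\rm JS}(\mathcal D_S^Z,\mathcal D_T^Z)$, then

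$$\varepsilon_S+\varepsilon_T\ge\tfrac12\big(d_{\rm JS}(\mathcal D_S^Y,\mathcal D_T^Y)-d_{\rm JS}(\mathcal D_S^Z,\mathcal D_T^Z)\big)^2.$$

## 3 Related Work

Theorem 2.1 has been extended to many classes (Tachet des Combes et al., 2020), sharpened in total variation (Zhao and Gordon, 2019), and developed for other losses (Zhao et al., 2022). For unrestricted predictors that know the domain, Xian et al. (2023) characterize the optimal error by a Wasserstein barycenter problem. Luo and Ren (2024) show that under label shift, marginal and conditional invariance are incompatible when the class conditionals are linearly independent. None of these results depends on the receptive field, and none forces any error when applied to our pixel labels.

Johansson et al. (2019) study the information lost by non-invertible encoders. Akdemir (2025) studies the cost of exact parameter-wise invariance, a stronger requirement than marginal alignment. Chuang et al. (2019) show that overly rich encoders admit bad alignments. We show that local encoders may admit no good one.

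Our model reflects the roughly inverse-square spectra of natural images (Field, 1987), whose orientation profiles vary between scene types (Torralba and Oliva, 2003). An invariant convolutional feature map is a finite analogue of a common factor of two processes (Furstenberg, 1967).

The proofs borrow several ideas:

- the scale decomposition of log-correlated fields (see Duplantier et al., 2014);
- Hermite expansions for functions of Gaussian fields (Dobrushin and Major, 1979);
- the spectral bound on couplings of Gaussian processes (Gray et al., 1975);
- Lindeberg replacement under a correlation constraint (Mossel, 2010).

## 4 Theoretical Analysis

We first describe the domains, then construct an encoder, and finally show that no encoder does better. All proofs are in Appendix A.

### 4.1 Matching Class Proportions Are Not Sufficient

A *profile* is a smooth, positive, even probability density $s$ on the unit circle. Any function $\tau$ on the circle is extended by $\tau(k)=\tau(k/|k|)$ and $\tau(0)=1$. Fix distinct profiles $s_S,s_T$. In domain $D$, let $X$ be the field with spectrum

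$$p_D(k)=\frac{s_D(k)}{\max(|k|,1)^2\log n}.$$

Each label is uniform on $\{\pm1\}$ in both domains. The encoder $Z_v=X_v$ has zero error in both. Define $\rho=\int\sqrt{s_Ss_T}\in(0,1)$ and

$$\Lambda=\frac1\pi\begin{cases}\arccos\big(c\rho+(1-c)\big),&c<a,\\[2pt] \arccos\big(a\rho-(1-a)\big),&c>a.\end{cases}$$

We prove that $\Lambda$ is the optimal limiting joint error subject to $J_n\to0$.

For example, take $s_S=1/2\pi$ and $s_T=(1+0.1\cos2\theta)/2\pi$, so that $\rho\approx0.99937$.

| Encoder | Discriminator | $\Lambda$ |
|---|---|---|
| $a\uparrow1$ | whole image | $\approx0.011$ |
| $a=1/2$ | any $c<1/2$ | $<0.008$ |
| $a=1/2$ | any $c>1/2$ | $>0.5$ |
| $a=0$ | any $c>0$ | $1$ (chance) |

The analysis splits images by scale. Dropping the domain index, put

$$q_\beta(k)=\frac{s(k)}{\max(|k|,n^\beta)^2\log n},\qquad 0\le\beta\le1.$$

Let $H^\beta$ have spectrum $q_\beta$, and for $\gamma<\beta$ let $W^{\gamma,\beta}$ have spectrum $q_\gamma-q_\beta$. We may write $X=H^0$ and $H^\gamma=W^{\gamma,\beta}+H^\beta$ with independent summands. Three elementary facts are used repeatedly.

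- **(F1)** $\operatorname{Var}H_0^\beta\to1-\beta$ and $\operatorname{Var}W_0^{\gamma,\beta}\to\beta-\gamma$. If $\xi$ has law proportional to $q_\gamma-q_\beta$, then $(\log_n|\xi|,\xi/|\xi|)$ converges in law to $\mathrm{Unif}[\gamma,\beta]\otimes s$.
- **(F2)** If $M$ has spectrum at most $Cp$, supported in $|k|\le2n^\beta$, then $\mathbb E(M_u-M_v)^2\le C|u-v|^2n^{2\beta-2}/\log n$.
- **(F3)** The covariance matrices of $H^\gamma$ and $W^{\gamma,\beta}$ have operator norm at most $Cn^{2-2\gamma}/\log n$.

### 4.2 An Upper Bound

Both bounds use the fact that a window cannot distinguish coarse structure from a constant.

**Lemma 4.1.** Let $R\ge1$ satisfy $Rn^{\beta-1}\to0$. Let $H$ have spectrum at least $q_\beta/C$, and let $M$ be an independent field as in (F2). The total variation distance between the conditional laws of $(H+M)|_{B_R}$ and $(H+M_0)|_{B_R}$ given $M$ has expectation $o(1)$.

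**Theorem 4.1.** There are deterministic encoders $g_S=g_T$ of radius $r$ and hypotheses $h$ with $J_n\to0$ and $\varepsilon_S+\varepsilon_T\to\Lambda$.

**Remark.** The encoder equalizes the orientation profiles at fine scales. If $c<a$, it keeps the coarse scales, which look constant on a crop. If $c>a$, it deletes them.

### 4.3 A Matching Lower Bound

We first show that, after spatial averaging, any bounded local feature is a function of the local brightness.

**Lemma 4.2.** Let $F_v\in[0,1]$ be the output of a convolutional encoder of radius $n^{b+o(1)}$, and let $0<\beta<1-b$. Write $X=L+H^\beta$ with $L=W^{0,\beta}$, and put $\ell=\lceil n^{1-\beta}(\log n)^{1/4}\rceil$. Every subsequence has a further subsequence along which, for some Lipschitz $\varphi:\mathbb R\to[0,1]$:

1. $\mathbb EF_0(H^\beta+x)\to\varphi(x)$ for every $x\in\mathbb R$;
2. $\langle F(X)\rangle_A-\varphi(L_v)\to0$ in $L^2$, uniformly over squares $A$ of side $\ell$ and $v\in A$.

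Next, a pointwise nonlinearity cannot change the orientation profile. For $y:Q\to\mathbb R$, extended by zero, and a continuous even function $\tau$ on the circle, define

$$\mathcal E_\tau(y)=\frac{n^2}{|Q|}\sum_k\tau(k)|\tilde y(k)|^2.$$

Parseval's identity gives $\mathcal E_1(y)=\|y\|_Q^2$ and

$$|\mathcal E_\tau(y)-\mathcal E_\tau(y')|\le C\|y-y'\|_Q(\|y\|_Q+\|y'\|_Q).\tag{1}$$

**Lemma 4.3.** Let $0\le\gamma<\beta\le1$, and let $Q$ have side at least $n^{1-\gamma}$. Let $\varphi$ be Lipschitz with $\mathbb E\varphi(N)=0$, where $N\sim\mathcal N(0,\beta-\gamma)$. Then $y=\varphi(W^{\gamma,\beta})|_Q$ satisfies, in $L^2$,

$$\langle y\rangle_Q\to0,\qquad \mathcal E_\tau(y)\to\mathbb E[\varphi(N)^2]\int\tau s.$$

Together these lemmas yield a test that identifies the domain unless the features ignore brightness.

**Lemma 4.4.** Suppose $a<b<1-\beta<c$ and $\limsup J_n<1$. Put $R=\lceil n^b\rceil$, and let $\mu_D^x$ be the law of $Z|_{B_R}$ when $g_D$ receives the image $H_D^\beta+x$. Then $d_{\rm TV}(\mu_S^x,\mu_T^{x'})\to0$ for all $x,x'\in\mathbb R$.

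The last lemma converts indistinguishable features into error. Let $\varepsilon_D(x)$ be the error of $h\circ g_D$ on the image $H_D^\beta+x$, labeled by its own signs.

**Lemma 4.5.** Let $0\le\beta<\gamma<1$ and $x,x'\in\mathbb R$. Suppose that on a square of side at least $2n^{1-\gamma}$, the feature laws produced from $H_S^\beta+x$ and $H_T^\beta+x'$ are at total variation distance $o(1)$. Then

$$\liminf\big(\varepsilon_S(x)+\varepsilon_T(x')\big)\ge\Pr\big(\operatorname{sgn}(N+x)\ne\operatorname{sgn}(N'+x')\big),$$

where $(N,N')$ is centered Gaussian with variances $1-\beta$ and covariance $\gamma-\beta+\rho(1-\gamma)$.

For $c>a$, we compare source regions of brightness $x$ with target regions of brightness $-x$. This choice produces the minus sign in $\Lambda$.

**Theorem 4.2.** Every sequence of encoders $g_S,g_T$ of radius $r$ and hypotheses $h$ with $J_n\to0$ satisfies

$$\liminf(\varepsilon_S+\varepsilon_T)\ge\Lambda.$$

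If $c>a$, it suffices that $\limsup J_n<1$.

The error cannot be moved entirely to one domain, so even a small source error is out of reach.

**Corollary 4.1.** If $c>a$ and $\limsup J_n<1$, then $\liminf\varepsilon_D\ge\frac1\pi\arccos\sqrt a$ for each $D\in\{S,T\}$.

**Comparison with Theorem 2.1.** For our pixel labels, Theorem 2.1 forces no error. The laws of the whole label maps do differ, so one might apply it, or a refinement, to blocks of labels. However, letting $a\uparrow1$ with $w=n$ in Theorem 4.1 shows that no bound valid for all invariant encoders can exceed $\frac1\pi\arccos\rho$ in the limit. This tends to $0$ as $\rho\to1$. For $c>a$, Theorem 4.2 gives at least $\frac2\pi\arccos\sqrt a$ for every $\rho<1$.

**Remark.** For $c>a$, requiring $J_n\le0.99$ costs as much in the limit as requiring $J_n\to0$. In this regime the lower bound also covers convolutional hypotheses of radius $n^{a+o(1)}$: take $\hat Y$ as the feature map and shrink the crop.

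## 5 Conclusion and Future Work

For convolutional encoders, the lower bound on joint error can be raised from zero to chance level without any difference in class proportions. In our model its exact value depends on which of the encoder and the discriminator sees farther. This suggests keeping the discriminator's field of view inside the receptive field.

The results are asymptotic, and several error terms decay only as powers of $\log n$. They concern translation-equivariant pixelwise prediction. They do not cover global attention or fully connected classifiers, including the digit classifiers of Zhao et al. (2019). The critical case $a=c$ and non-Gaussian images remain open.

## A Missing Proofs

### Proof of (F1)–(F3)

Each dyadic annulus has $p$-mass $O(1/\log n)$. Riemann summation on these annuli gives, for continuous $\tau$,

$$\sum_{n^\gamma<|k|\le n^\beta}\tau(k)p(k)\to(\beta-\gamma)\int\tau s.\tag{2}$$

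The function $q_\gamma-q_\beta$ differs from $p\,\mathbf 1\{n^\gamma<|k|\le n^\beta\}$ by $O(1/\log n)$ in $\ell^1$, and $\sum_k q_1(k)=O(1/\log n)$. This proves (F1).

For (F2), sum the bound $p(k)|e_k(u)-e_k(v)|^2\le C|u-v|^2/(n^2\log n)$ over $O(n^{2\beta})$ frequencies. Fact (F3) follows from the formula for the eigenvalues. ∎

### Proof of Lemma 4.1

Let $\Sigma$ be the covariance of $H$, and put $\|\psi\|_*^2=\psi^*\Sigma^{-1}\psi$. Write $\nabla$ for the discrete gradient. Since $|k|^2\le Cn^2\sum_{j=1}^2|e^{2\pi ik_j/n}-1|^2$, Parseval's identity gives

$$\|\psi\|_*^2\le C\sum_k\frac{|\tilde\psi(k)|^2}{q_\beta(k)}\le C\log n\sum_v\big(|\nabla\psi_v|^2+n^{2\beta-2}|\psi_v|^2\big).$$

Let $\chi_v=\min\{1,(2-|v|_\infty/R)_+\}$. It equals $1$ on $B_R$ and has gradient $O(1/R)$. For large $n$ we have $n^{\beta-1}\le1/R$, and so

$$\|\chi\psi\|_*^2\le C\log n\sum_{v\in B_{2R}}\big(|\nabla\psi_v|^2+R^{-2}|\psi_v|^2\big).\tag{3}$$

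Take $\psi=M-M_0$. By (F2), $\mathbb E\|\chi\psi\|_*^2\le CR^2n^{2\beta-2}\to0$. Given $M$, Pinsker's inequality bounds the total variation distance between $H+M$ and $H+M-\chi\psi$ by $\|\chi\psi\|_*/2$. The latter field equals $H+M_0$ on $B_R$. ∎

### Proof of Theorem 4.1

If $a=0$, then $\Lambda=1$ and a constant encoder suffices. Assume $a>0$, and fix $\beta\in(1-a,1)$. Let $\vartheta$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\kappa(k)=1-\vartheta(8|k|/n)$ and $\nu(k)=\vartheta(|k|/n^\beta)$.

We begin with ideal encoders. In domain $D$, apply a Fourier multiplier $\alpha_D$ to $X$, add $U/\sqrt{\log n}$, and take $h=\operatorname{sgn}$. The features have spectrum

$$z_D=\alpha_D^2p_D+(n^2\log n)^{-1}.$$

*Case $c>a$.* Let $\bar s=(\sqrt{s_S}+\sqrt{s_T})^2/(2+2\rho)$ and $\alpha_D=\kappa\nu\sqrt{\bar s/s_D}$. Then $z_S=z_T$. By (2), the correlation of $X_0$ and $Z_0$ tends to $\sqrt{(1-\beta)(1+\rho)/2}$ in both domains. By Lemma B.1(iii), the joint error tends to

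$$\tfrac2\pi\arccos\sqrt{(1-\beta)(1+\rho)/2}=\tfrac1\pi\arccos\big((1-\beta)\rho-\beta\big).$$

This approaches $\Lambda$ as $\beta\downarrow1-a$.

*Case $c<a$.* Require also $\beta<1-c$. Take $\alpha_S=\kappa$ and $\alpha_T=\kappa(1-\nu+\nu\sqrt{s_S/s_T})$. Then $z_S=z_T$ for $|k|\ge2n^\beta$, and $\bar z=\min(z_S,z_T)\ge q_\beta/C$.

Write the feature field as a field with spectrum $\bar z$ plus an independent remainder $M^D$, which satisfies the hypothesis of (F2). By Lemma 4.1, on the crop we may replace $M^D$ by the constant $M_0^D$ at a cost of $o(1)$ in total variation. The variances of $M_0^S$ and $M_0^T$ both tend to $\frac\beta2\int|s_S-s_T|>0$. Hence $J_n\to0$.

The correlation of $X_0$ and $Z_0$ tends to $1$ in the source and to $\beta+(1-\beta)\rho$ in the target. The limiting joint error therefore approaches $\Lambda$ as $\beta\uparrow1-c$.

*Making the filters local.* As a function of $\omega=k/n$, the multiplier $\alpha_D$ is smooth and supported in $|\omega|\le1/4$. Its derivatives of order $j$ are $O_j(n^{(1-\beta)j})$. Its Fourier coefficient at $u\ne0$ is therefore $O_j((n^{1-\beta}/|u|)^j)$.

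Since $a>1-\beta$, keeping only $u\in B_r$ changes $\alpha_D$ by $O(n^{-10})$. This multiplies $z_D$ by $1+O(n^{-7})$. The Kullback–Leibler divergence between the ideal and truncated feature fields is thus $O(n^2\cdot n^{-14})$, and the limiting correlations are unchanged.

*Sharing the encoder.* For fixed $u\in\mathbb Z^2$,

$$\log n\cdot\mathbb E_D(X_u-X_0)^2\to d_D(u)=\int_{[-1/2,1/2]^2}|e^{2\pi i\omega\cdot u}-1|^2\frac{s_D(\omega)}{|\omega|^2}\,d\omega.$$

The second differences of $d_D$ in the first coordinate are the Fourier coefficients of $8\sin^2(\pi\omega_1)s_D(\omega)/|\omega|^2$. So $d_S(u)\ne d_T(u)$ for some $u$.

The increment field $X_{\cdot+u}-X$ has covariance of norm $O(1/\log n)$. Hence the statistic $\sqrt{\log n}\,\|X_{\cdot+u}-X\|_{v+B_{\lfloor r/2\rfloor}}$ is a $(C/r)$-Lipschitz function of a standard Gaussian vector, with mean square tending to $d_D(u)$. By Gaussian concentration, thresholding it identifies $D$ at all pixels $v$, except with probability $O(n^2e^{-r^2/C})=o(1)$. The shared encoder runs this test and applies the corresponding filter.

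*Removing the noise.* Output only $\operatorname{sgn}Z_v$, which cannot increase $J_n$. Replace $U_v$ by $\Phi^{-1}(\lambda X_v\bmod1)$, where $\Phi$ is the standard normal distribution function. For fixed $n$, $X$ has a density. By the Riemann–Lebesgue lemma, the new pair converges in law to $(X,U)$ as $\lambda\to\infty$.

The labels and features form a finite-valued function of this pair that is continuous almost everywhere. Their joint law therefore converges in total variation. Choosing $\lambda$ large for each $n$ and diagonalizing over $\beta$ completes the proof. ∎

### Proof of Lemma 4.2

Let $R$ be the radius of $F$, and put $\varphi_n(x)=\mathbb EF_0(H^\beta+x)$. Choose $\beta'\in(\beta,1-b)$, and put $\psi_n(x)=\mathbb EF_0(H^{\beta'}+x)$. Lemma 4.1 gives

$$\varphi_n(x)=\mathbb E\psi_n(x+W_0^{\beta,\beta'})+o(1)$$

uniformly in $x$. The expectation on the right smooths a $[0,1]$-valued function by a Gaussian whose variance tends to $\beta'-\beta>0$. These smoothed functions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, $\varphi_n$ converges locally uniformly along a subsequence to a Lipschitz $\varphi$. This proves the first claim.

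Lemma 4.1 also gives $\mathbb E[F_u\mid L]-\varphi(L_u)\to0$ in $L^2$. By (F2), $\mathbb E(L_u-L_v)^2=O((\log n)^{-1/2})$ for $u,v\in A$. It remains to show that $\operatorname{Var}(\langle F\rangle_A\mid L)\to0$.

Write $H^\beta=\Sigma^{1/2}G$ with $G$ standard Gaussian. Let $P_v$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $v+B_R$. The operator $\sum_vP_v$ commutes with translations. So each unit vector $e_k/n$ is an eigenvector, with eigenvalue $n^2\|P_0(e_k/n)\|^2$.

Let $\chi$ be the cutoff in (3). The vectors $e_k/n$ and $\sqrt{q_\beta(k)}\,\Sigma^{-1/2}(\chi e_k)$ have the same image under $P_0$, because their images under $\Sigma^{1/2}$ agree on $B_R$. By (3),

$$\|P_0(e_k/n)\|^2\le q_\beta(k)\|\chi e_k\|_*^2\le Cq_\beta(k)\log n\Big(\frac{R^2|k|^2}{n^2}+1\Big)\le Cn^{-2\beta}.$$

Thus $\sum_vP_v\preceq Cn^{2-2\beta}I$. The coordinate projections for the noise $U$ sum to $(2R+1)^2I$, which obeys the same bound. Given $L$, the variable $F_v$ depends only on $P_vG$ and $U|_{v+B_R}$. Lemma B.2 yields

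$$\operatorname{Var}(\langle F\rangle_A\mid L)\le Cn^{2-2\beta}/\ell^2\to0.\qquad∎$$

### Proof of Lemma 4.3

Write $W=W^{\gamma,\beta}$. As functions of $W|_Q$, the statistics $\langle y\rangle_Q$ and $\mathcal E_\tau(y)$ have squared gradient norms at most $C/|Q|$ and $C\|y\|_Q^2/|Q|$. By (F3), the covariance of $W|_Q$ has norm at most $C|Q|/\log n$. The Poincaré inequality shows that both variances are $O(1/\log n)$.

To compute the means, (1) lets us rescale $W$ to have variance exactly $\beta-\gamma$. Then $\mathbb E\langle y\rangle_Q=0$. Let $c_j$, $j\ge1$, be the orthonormal Hermite coefficients of $\varphi$ under the law of $N$. They satisfy

$$\sum_jc_j^2=\mathbb E[\varphi(N)^2],\qquad\mathbb E[\varphi(W_u)\varphi(W_v)]=\sum_jc_j^2\operatorname{Corr}(W_u,W_v)^j.$$

Let $\xi_1,\xi_2,\dots$ be independent copies of the frequency in (F1). Let $\zeta$ be independent of them, with $\Pr(\zeta=k)=n^2|\widetilde{\mathbf 1_Q}(k)|^2/|Q|$. Taking Fourier transforms gives

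$$\mathbb E\,\mathcal E_\tau(y)=\sum_{j\ge1}c_j^2\,\mathbb E\,\tau(\xi_1+\dots+\xi_j+\zeta\bmod n).$$

Each coordinate of $\zeta$ follows a Fejér kernel, and takes a value $m\ne0$ with probability at most $n^\gamma/(4m^2)$. So $|\zeta|=O(n^\gamma)$ in probability.

Fix $j$. By (F1), the exponents $\log_n|\xi_i|$, $i\le j$, converge in law to almost surely distinct values in $(\gamma,\beta)$. Hence, in probability, the longest $\xi_i$ has length $o(n)$ and exceeds all other summands by a factor tending to infinity. The direction of the sum is asymptotically that of this vector, and its limiting density is $s$. Thus the $j$th expectation tends to $\int\tau s$. Dominated convergence over $j$ finishes the proof. ∎

### Proof of Lemma 4.4

Suppose the claim fails. Along a subsequence there are events $E_n$ with $|\mu_S^x(E_n)-\mu_T^{x'}(E_n)|$ bounded away from zero. The feature $F_v=\mathbf 1\{(Z_{v+u})_{u\in B_R}\in E_n\}$ is convolutional in the image, with radius $R+r=n^{b+o(1)}$. Applying Lemma 4.2 in each domain gives Lipschitz functions with $\varphi_S(x)\ne\varphi_T(x')$.

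Choose $\gamma\in(1-c,\beta)$. Take a square $Q$ whose side is a multiple of $\ell$ in $[n^{1-\gamma},2n^{1-\gamma}]$, with $Q+B_R$ inside the crop. Tile $Q$ by squares of side $\ell$, and let $y_v$ be the average of $F$ over the tile containing $v$. With $\tau=s_S-s_T$, define

$$\Theta=\big(\langle y\rangle_Q,\ \mathcal E_1(y-\langle y\rangle_Q),\ \mathcal E_\tau(y-\langle y\rangle_Q)\big).$$

This is the same function of the cropped features in both domains.

Write $L=W^{0,\gamma}+W^{\gamma,\beta}$. By (F1) and (F2), on $Q$ the field $W^{0,\gamma}$ is within $o(1)$ in $L^2$ of a single variable $G\sim\mathcal N(0,\gamma)$, independent of $W^{\gamma,\beta}$. Lemma 4.2 then gives

$$\mathbb E\|y-\varphi_D(G+W^{\gamma,\beta})\|_Q^2\to0.$$

Let $m_D(t)$ and $V_D(t)$ be the mean and variance of $\varphi_D(t+N)$ for $N\sim\mathcal N(0,\beta-\gamma)$. Conditionally on $G=t$, apply Lemma 4.3 to $\varphi_D(t+\cdot)-m_D(t)$. Together with (1), this shows that in domain $D$,

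$$\Theta\ \Longrightarrow\ \Big(m_D(G),\ V_D(G),\ V_D(G)\int\tau s_D\Big).$$

The two limit laws are mutually singular. Indeed, their last two coordinates lie on lines through the origin whose slopes differ by $\int(s_S-s_T)^2>0$. If some $\varphi_D$ is nonconstant, then $V_D>0$ everywhere, so that law avoids the intersection of the lines. If both functions are constant, the constants differ, and the first coordinate separates the laws.

Total variation is lower semicontinuous under weak convergence. So the distance between the cropped feature laws tends to $1$ along the subsequence. Then $J_n\to1$ along it, a contradiction. ∎

### Proof of Lemma 4.5

Fix an integer $m$. Put $\delta=(1-\gamma)/m$, $\gamma_j=\gamma+j\delta$ and $d=\lceil n^\delta\rceil$. For large $n$, the given square contains a square $Q$ of side $d^m$.

Couple the two prediction maps so that they agree on $Q$ with probability $1-o(1)$. Then sample $H=H_S^\beta$ and $H'=H_T^\beta$ from their conditional laws. For an independent uniform pixel $V\in Q$, stationarity and the triangle inequality give

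$$\varepsilon_S(x)+\varepsilon_T(x')\ge\Pr\big(\operatorname{sgn}(H_V+x)\ne\operatorname{sgn}(H'_V+x')\big)-o(1).\tag{4}$$

We bound the right side for an arbitrary coupling, which need not be jointly Gaussian.

*Correlation at one scale.* For $0\le j\le m$, tile $Q$ by squares of side $d^{m-j}=(1+o(1))n^{1-\gamma_j}$. Let $M_v^j$ be the average of $H$ over the level-$j$ tile containing $v$, and put $\Delta^j=M^j-M^{j-1}$. Define primed versions from $H'$. Note that $M^m=H$ on $Q$.

Write $H=W^{\beta,\gamma_j}+H^{\gamma_j}$. On a level-$j$ tile, the first summand is constant up to $o(1)$ in $L^2$, by (F2). The average of the second has variance $O(1/\log n)$, by (F3). Hence $M_v^j=W_v^{\beta,\gamma_j}+o(1)$ and $\Delta_v^j=W_v^{\gamma_{j-1},\gamma_j}+o(1)$ in $L^2$, uniformly in $v$.

Let $A$ be a level-$(j-1)$ tile. We have $\langle\Delta^j\rangle_A=\langle\Delta'^j\rangle_A=0$ exactly. By Lemma 4.3 and (1), both $\|\Delta^j\|_A^2$ and $\|\Delta'^j\|_A^2$ tend to $\delta$ in $L^1$. With $\tau=\sqrt{s_T/s_S}$, Parseval's identity and the AM–GM inequality give

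$$\langle\Delta^j\Delta'^j\rangle_A\le\tfrac12\big(\mathcal E_\tau(\Delta^j|_A)+\mathcal E_{1/\tau}(\Delta'^j|_A)\big)\to\rho\delta\quad\text{in }L^1.\tag{5}$$

Each of these limits concerns one field at a time, so it holds under every coupling. By stationarity the limits are uniform in $A$.

*Combining the scales.* Let $f_1,f_2$ be bounded, smooth and nondecreasing, with bounded derivatives of every order. For a standard Gaussian pair $(G,G')$ with correlation $\rho$, put

$$\Psi_t(y,y')=\mathbb E\,f_1(y+\sqrt t\,G)f_2(y'+\sqrt t\,G').$$

Then $\partial_t\Psi=\frac12\partial_{11}\Psi+\rho\,\partial_{12}\Psi+\frac12\partial_{22}\Psi$ and $\partial_{12}\Psi\ge0$. The derivatives of $\Psi$ are bounded uniformly in $t$.

On each level-$(j-1)$ tile, expand $\Psi_t(M^j,M'^j)$ around the constant value $(M^{j-1},M'^{j-1})$, and average over the tile. The linear terms vanish. By (5) and $\partial_{12}\Psi\ge0$, the quadratic terms are at most $\delta\,\partial_t\Psi$, up to $o(1)$ in $L^1$. The remainder has expectation $O(\delta^{3/2})$, since each increment is Gaussian with variance $\delta+o(1)$. Therefore

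$$\mathbb E\Psi_t(M_V^j,M_V'^j)\le\mathbb E\Psi_{t+\delta}(M_V^{j-1},M_V'^{j-1})+O(\delta^{3/2})+o(1).$$

Taking $t=1-\gamma_j$ and summing over $j$ gives

$$\mathbb Ef_1(H_V)f_2(H'_V)\le\mathbb E\Psi_{1-\gamma}(M_V^0,M_V'^0)+O(m^{-1/2})+o(1).$$

The variables $M_V^0$ and $M_V'^0$ are centered Gaussians with variances tending to $\gamma-\beta$. The function $\Psi_{1-\gamma}$ is an average of products of nondecreasing functions. By the rearrangement inequality, its expectation is largest under the monotone coupling. Hence

$$\limsup\mathbb Ef_1(H_V)f_2(H'_V)\le\mathbb Ef_1(N)f_2(N')+O(m^{-1/2}).$$

Finally, take $f_1,f_2$ with values in $[-1,1]$, equal to $\operatorname{sgn}(\cdot+x)$ and $\operatorname{sgn}(\cdot+x')$ outside intervals of length $\eta$. All marginal densities are bounded, so passing to signs changes each side by $O(\eta)$. Two signs disagree with probability one half of one minus their expected product. Substitute this into (4), and let $m\to\infty$ and then $\eta\to0$. ∎

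### Proof of Theorem 4.2

*Case $c<a$.* If $c=0$, then $\Lambda=0$. Otherwise apply Lemma 4.5 to the crop, with $\beta=x=x'=0$ and $\gamma\in(1-c,1)$. The resulting bound is $\frac1\pi\arccos(\gamma+\rho(1-\gamma))$. Let $\gamma\downarrow1-c$.

*Case $c>a$.* Choose $a<b<1-\beta<c$ and $\gamma\in(1-b,1)$. Lemma 4.1 gives $\varepsilon_D=\mathbb E\,\varepsilon_D(W_0^{0,\beta})+o(1)$. The law of $W_0^{0,\beta}$ converges in total variation to that of $G\sim\mathcal N(0,\beta)$. Since $G$ is symmetric,

$$\varepsilon_S+\varepsilon_T=\mathbb E\big[\varepsilon_S(G)+\varepsilon_T(-G)\big]+o(1).$$

By Lemma 4.4, the hypothesis of Lemma 4.5 holds for every pair $(x,-x)$. Take $(N,N')$ as in that lemma, independent of $G$. Fatou's lemma gives

$$\begin{aligned}\liminf(\varepsilon_S+\varepsilon_T)&\ge\Pr\big(\operatorname{sgn}(N+G)\ne\operatorname{sgn}(N'-G)\big)\\&=\tfrac1\pi\arccos\big(\gamma-2\beta+\rho(1-\gamma)\big).\end{aligned}$$

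Let $b\to a$ and $\beta,\gamma\to1-a$. ∎

### Proof of Corollary 4.1

Take $b,\beta$ and $G$ as in the preceding proof. Use Lemma 4.4 to compare both $\mu_D^x$ and $\mu_D^{-x}$ with the other domain at offset $0$. The probabilities of predicting $+1$ at offsets $x$ and $-x$ then differ by $o(1)$.

The probabilities of the label $+1$ differ by $\Pr(|N|<|x|)+o(1)$, where $N\sim\mathcal N(0,1-\beta)$. Thus $\varepsilon_D(x)+\varepsilon_D(-x)\ge\Pr(|N|<|x|)-o(1)$. Averaging over $x=G$ gives

$$\liminf2\varepsilon_D\ge\Pr(|N|<|G|)=\tfrac2\pi\arccos\sqrt{1-\beta}.$$

Let $\beta\uparrow1-a$. ∎

## B Technical Tools

The following facts are standard (Lin, 1991; Boucheron et al., 2013).

**Lemma B.1.**

(i) $D_{\rm JS}\to0$ if and only if $d_{\rm TV}\to0$. If $d_{\rm TV}\to1$, then $D_{\rm JS}\to1$.

(ii) If $G\sim\mathcal N(0,\Sigma)$ and $f$ is locally Lipschitz, the Poincaré inequality states that $\operatorname{Var}f(G)\le\|\Sigma\|\,\mathbb E|\nabla f(G)|^2$. If $\Sigma=I$ and $f$ is $K$-Lipschitz, then $\Pr(|f(G)-\mathbb Ef(G)|>t)\le2e^{-t^2/(2K^2)}$.

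(iii) Centered jointly Gaussian variables with correlation $t$ have different signs with probability $\frac1\pi\arccos t$.

The next lemma is a Gaussian form of the variance-drop inequality of Artstein et al. (2004). We include the proof for completeness.

**Lemma B.2.** Let $G$ be a standard Gaussian vector, and let $P_v$ be finitely many orthogonal projections with $\sum_vP_v\preceq KI$. If each $F_v\in L^2$ is a function of $P_vG$, then $\operatorname{Var}\sum_vF_v\le K\sum_v\operatorname{Var}F_v$.

*Proof.* Let $\Pi_v$ denote conditional expectation given $P_vG$. On the $j$th Wiener chaos, identified with symmetric $j$-tensors, $\Pi_v$ acts as $P_v^{\otimes j}$ (Janson, 1997, Chapter 4). For $j\ge1$ we have $P_v^{\otimes j}\preceq P_v\otimes I^{\otimes(j-1)}$. Hence $\sum_v\Pi_v\preceq KI$ on functions of mean zero.

Center each $F_v$ and put $F=\sum_vF_v$. By the Cauchy–Schwarz inequality,

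$$\|F\|_2^2=\sum_v\mathbb E[F_v\,\Pi_vF]\le\sqrt K\,\|F\|_2\Big(\sum_v\|F_v\|_2^2\Big)^{1/2}.\qquad∎$$
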